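# A Shape-Optimal Newton Step for Online Exp-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For Online eXp-concave Optimization (OXO), Online Newton Step (ONS) and its fast variants guarantee regret $O(\min\{\sqrt T,d\log T\})$ in dimension $d$ over $T$ rounds. This bound sees only the dimension and diameter of the domain. We ask how much the domain's *shape* matters, and show that it changes the exponent of $T$. We propose StretchONS, which weakens the regularization of a coordinate whenever that coordinate outgrows its current scale. It takes one Euclidean projection and $O(d^2)$ amortized time per round. On every permutation-invariant convex domain, for all $d$ and $T$, it is minimax optimal up to a universal constant, and the minimax regret is determined by the boxes inscribed in the domain. On sign-invariant domains the same holds up to a logarithm. For example, the optimal regret on a high-dimensional $\ell_1$ ball is $\Theta(T^{1/3})$, while ONS suffers $\Omega(\sqrt T)$. Some prior knowledge of the geometry is necessary: we construct a domain with minimax regret $O(T^{1/4})$ on which a learner that must find its orientation by projecting suffers $\Omega(\sqrt T)$, even with $2^T$ Mahalanobis projections.

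## 1 Introduction

In Online eXp-concave Optimization (OXO), a learner repeatedly picks a point in a convex domain $\mathcal X\subset\mathbb R^d$ and pays an exp-concave loss. Online Newton Step (ONS) [Hazan et al., 2007] achieves regret $O(d\log T)$, but it needs a Mahalanobis projection onto $\mathcal X$ in every round.

Recent work removes this cost by detaching the Newton iterate from the domain. In LightONS [Wang et al., 2026], the iterate moves in a Euclidean ball around $\mathcal X$, and a domain conversion turns it into a feasible decision. The regret bound of ONS survives unchanged, although the Newton update now treats a simplex as if it were a ball. This raises a question:

> *Is anything lost by replacing the domain with a ball? If so, what is the optimal regret on a given domain, and can it be reached at the cost of a Newton step?*

For Euclidean-Lipschitz convex losses nothing is lost, since a longest segment of the domain already forces the $\sqrt T$ rate. We show that exp-concave losses behave differently.

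**Related work.** Two lines of research are relevant.

*(i)* The first accelerates ONS [Mhammedi and Gatmiry, 2023; Wang et al., 2026]. Its latest member, Normalized ONS [Bai et al., 2026], needs one Euclidean projection and $O(d^2)$ time per round. We use its domain conversion. These methods aim to preserve the regret of ONS, whereas we improve it.

*(ii)* The second studies minimax rates for regression. Rakhlin and Sridharan [2014] express them through sequential entropy, without a general efficient algorithm. Gerchinovitz and Yu [2014] treat $\ell_1$ balls with $\ell_\infty$-bounded features. Closest to our results is the square-loss forecaster of Gerchinovitz [2013], built on the prior of Dalalyan and Tsybakov [2008]. It trades the trace of the Gram matrix against a logarithmic sparsity penalty, as our Eq. (2) does. The exponent $1/3$ for the square loss on the $\ell_1$ ball can be extracted from that analysis. However, the forecaster integrates a density that is not log-concave, and no polynomial runtime bound is proved for it.

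Inscribed boxes are a classical source of lower bounds in Gaussian estimation [Donoho et al., 1990].

**Table 1.** Upper bounds on the unit $\ell_1$ ball. EP and MP are the costs of a Euclidean and a Mahalanobis projection, and $\omega$ is the matrix-multiplication exponent.

| Algorithm | Regret | Total runtime |
|---|---|---|
| ONS | $\min\{\sqrt T,d\log T\}$ | $(\mathrm{MP}+d^2)T$ |
| LightONS | $\min\{\sqrt T,d\log T\}$ | $(\mathrm{EP}+d^2)T+\tilde O(d^\omega\sqrt{dT/\epsilon})$, with $\epsilon$ the preconditioner coefficient |
| Normalized ONS | $\min\{\sqrt T,d\log T\}$ | $(\mathrm{EP}+d^2)T$ |
| StretchONS (this paper) | $\min\{T^{1/3},d\log T\}$ | $(\mathrm{EP}+d^2)T$ |

**Contributions.**

- **A stronger Newton step.** StretchONS replaces the squared-norm penalty in the ONS bound by a coordinatewise Huber penalty, at the same order of runtime (Theorem 1).
- **The minimax regret of symmetric domains.** We define the *box entropy* of a domain. It yields a lower bound on every domain (Theorem 2). StretchONS matches this bound up to a universal constant on every permutation-invariant domain, and up to a logarithm on every sign-invariant domain (Theorem 3).
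- **A barrier for general domains.** Projections alone cannot deliver the optimal regret on all domains, even if exponentially many are allowed (Theorem 4).

**Outline.** Section 2 gives the setting and Section 3 the algorithm. Section 4 answers the question, and Section 5 works out examples. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a Euclidean ball, and $\|x\|_M^2=x^\top Mx$. The Mahalanobis projection is $\Pi^M_{\mathcal X}[z]=\arg\min_{x\in\mathcal X}\|x-z\|_M$, and $\Pi_{\mathcal X}=\Pi^I_{\mathcal X}$. Also $[a]_+=\max\{a,0\}$ and $\log_+a=\log\max\{a,1\}$. Runtime counts real arithmetic operations.

### 2.1 Problem Setting

In round $t$ the learner plays $x_t\in\mathcal X$, and a loss $f_t$ is then revealed. The regret against $u\in\mathcal X$ is $\mathrm{Reg}_T(u)=\sum_{t=1}^T(f_t(x_t)-f_t(u))$.

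**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter $D>0$.

**Assumption 2.** Each $f_t$ is differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 3.** Each $\exp(-\alpha f_t)$ is concave on $\mathcal X$.

These assumptions hold throughout, and we set $\gamma=\frac12\min\{\alpha,1/(GD)\}$.

The minimax regret $\mathcal R_T(\mathcal X)$ is the infimum over learners of the supremum over loss sequences of $\mathbb E\max_u\mathrm{Reg}_T(u)$. Learners know $T$, may randomize, and may see each loss in full after playing. Our algorithm is deterministic and uses only $\nabla f_t(x_t)$.

### 2.2 Important Progress

ONS starts from $x_1=0$ and $A_0=\epsilon I$. With $g_t=\nabla f_t(x_t)$, it updates $A_t=A_{t-1}+g_tg_t^\top$ and $x_{t+1}=\Pi_{\mathcal X}^{A_t}[x_t-\gamma^{-1}A_t^{-1}g_t]$. Its analysis rests on the following inequality.

**Lemma 1** (Hazan et al., 2007; constants from Lemma 1 of Wang et al., 2026). *For $x,u\in\mathcal X$ and $b=\nabla f_t(x)^\top(x-u)$, we have $f_t(x)-f_t(u)\le b-\gamma b^2/2$.*

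The next lemma lets the Newton iterate leave the domain. It rescales the conversion of Cutkosky [2020].

**Lemma 2** (Lemma 1 of Bai et al., 2026). *Let $x=\Pi_{\mathcal X}[z]$ and $\|g\|\le G$. Define*
$$g'=g+\frac{[-g^\top(z-x)]_+}{\|z-x\|^2}(z-x),\qquad h=\frac{GD}{GD+g'^\top(z-x)}\,g',$$
*with $h=g$ if $z=x$. Then $\|h\|\le\|g\|$, and $g^\top(x-u)\le h^\top(z-u)\le GD$ for all $u\in\mathcal X$.*

The $\sqrt T$ entries in Table 1 are not caused by loose analysis, as we prove in Appendix A.

**Proposition 1.** *Let $\mathcal X$ be the unit $\ell_1$ ball, $G=1$, $\alpha=1/2$ and $T\ge4$. For every $\epsilon\ge1$, some loss sequence gives ONS regret $\Omega(\min\{d,\sqrt T\})$. No Newton step leaves $\mathcal X$ on this sequence, so the bound also applies to LightONS and Normalized ONS with the same step parameters.*

## 3 Our Algorithm: StretchONS

### 3.1 Stretching Instead of Projecting

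Proposition 1 exploits a conflict. A weak regularizer makes ONS overreact to noise in many coordinates, while a strong one makes it slow to reach a vertex. On a thin domain, however, only a few coordinates of the comparator can be large.

StretchONS therefore starts with strong regularization and keeps its iterate in a small box. When the iterate crosses a face, the box is doubled in that direction and the corresponding regularization is divided by four. The iterate stays where it is.

The algorithm takes a center $c\in\mathcal X$ and a *dictionary* $B\in\mathbb R^{d\times n}$. For a first reading, take $B$ to be a multiple of the identity.

> **Algorithm 1: StretchONS**
>
> Initialize $y=0\in\mathbb R^n$, $A=I_n$ and $s_1=\dots=s_n=1$. For $t=1,\dots,T$:
>
> 1. Set $z_t=c+By$ and play $x_t=\Pi_{\mathcal X}[z_t]$.
> 2. Obtain $h_t$ from $z_t$ and $\nabla f_t(x_t)$ by Lemma 2. Set $a_t=\gamma B^\top h_t$.
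> 3. Update $A\leftarrow A+a_ta_t^\top$, and then $y\leftarrow y-A^{-1}a_t$.
> 4. **Stretch** every $i$ with $|y_i|>2s_i$: set $A\leftarrow A-\frac{3}{4s_i^2}e_ie_i^\top$, and then $s_i\leftarrow2s_i$.

Without Line 4, this is Normalized ONS in the coordinates given by $B$.

### 3.2 Regret and Runtime

Define the Huber-type penalty $\phi(v)=\min\{2v^2,8|v|\}$, and let $\Sigma_T=\sum_th_th_t^\top$. The next two statements are proved in Appendix B.

**Theorem 1.** *For every $u\in\mathcal X$ and every $v\in\mathbb R^n$ with $u=c+Bv$, StretchONS satisfies*
$$2\gamma\,\mathrm{Reg}_T(u)\le\log\det\!\big(I+\gamma^2B^\top\Sigma_TB\big)+\sum_{i=1}^n\phi(v_i).\tag{1}$$
*It performs at most $T$ stretches, and its runtime is $O((\mathrm{EP}+nd+n^2)T)$.*

**Lemma 3.** *The log-determinant in (1) is at most $\sum_i\log(1+\gamma^2b_i^\top\Sigma_Tb_i)$, where $b_i$ are the columns of $B$. Any set of mutually orthogonal columns of lengths at least $\sigma$ contributes at most*
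$$\gamma^2G^2T\sigma^2+2\sum_i\log(\|b_i\|/\sigma)$$
*to this sum, where $i$ ranges over that set.*

On the unit $\ell_1$ ball, take $c=0$ and $B=\sigma I$. Then $2\gamma\,\mathrm{Reg}_T(u)\le\gamma^2G^2T\sigma^2+8/\sigma$, and optimizing $\sigma$ gives
$$\mathrm{Reg}_T(u)\le4\,(G^2T/\gamma)^{1/3}\quad\text{in every dimension.}$$

**Remark 1.** The standard ONS bound is (1) with $v_i^2$ in place of $\phi(v_i)$. Our bound is therefore never more than twice as large.

**Remark 2.** A stretch increases a learning rate, and the resulting negative regret pays for the added instability. This principle comes from Bubeck et al. [2017] and Agarwal et al. [2017], and Luo et al. [2018] combined it with ONS for portfolios. Here it is used to turn a quadratic penalty into a linear one. In offline regression, the lava estimator [Chernozhukov et al., 2017] uses a Huber penalty.

## 4 Answering the Question of Shape

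In this section we assume $\alpha GD\le1$, so that $2\gamma=\alpha$. For larger $\alpha$, the upper bounds hold with $\alpha$ replaced by $1/(GD)$, but we do not claim they are tight.

### 4.1 Box Entropy

A *box* is a set $\{c+\sum_j\theta_j\nu_j:|\theta_j|\le r_j\}$, where the $\nu_j$ are orthonormal. We call the numbers $r_j\ge0$ its *sides*. Define the box entropy $H_{\mathcal X}$ and the associated complexity $\Psi_T$ by
$$H_{\mathcal X}(\sigma)=\max_{\text{boxes in }\mathcal X}\ \sum_j\log\Big(1+\frac{r_j^2}{\sigma^2}\Big),\qquad
\Psi_T(\mathcal X)=\inf_{\sigma>0}\big\{\alpha^2G^2T\sigma^2+H_{\mathcal X}(\sigma)\big\}.\tag{2}$$

The results of this section are proved in Appendix C.

**Lemma 4.** *If $\mathcal X$ contains a box with sides $r_1,\dots,r_m$ and $m\le T$, then*
$$\alpha\mathcal R_T(\mathcal X)\ge\sum_{j=1}^m\log\Big(1+\tfrac14\alpha Gr_j\sqrt{\lfloor T/m\rfloor}\Big).$$

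**Theorem 2.** *Every domain satisfies $\mathcal R_T(\mathcal X)\ge\Psi_T(\mathcal X)/(128\alpha)$.*

### 4.2 Matching the Lower Bound with StretchONS

**Theorem 3.** *Write $\Psi=\Psi_T(\mathcal X)$.*

*(a) Suppose $d\ge2$ and $\mathcal X$ is invariant under coordinate permutations. Then there are a center and a dictionary with at most $d+1$ columns for which StretchONS has regret at most $41\Psi/\alpha$. Hence*
$$\frac{\Psi}{128\,\alpha}\le\mathcal R_T(\mathcal X)\le\frac{41\,\Psi}{\alpha}.$$

*(b) Suppose $\mathcal X$ is invariant under changing the sign of any coordinate. Then there is a diagonal dictionary for which StretchONS, centered at $0$, has regret at most $63\Psi(1+\log_+\Psi)/\alpha$.*

*In both cases the runtime is $O((\mathrm{EP}+d^2)T)$.*

The dictionary is fixed before the game as a function of $(\mathcal X,T,\alpha,G)$, and the runtime does not include choosing it. In part (a) it is specified by $D$ and one further scalar. Since $\Psi\le\sqrt T$ always, the gap in part (b) is $O(1+\log T)$.

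### 4.3 Discussions on General Domains

ONS and its fast variants access the domain only through projections. Could an algorithm with such access be optimal on every domain? The next theorem rules this out, even when the domain is known up to rotation.

**Theorem 4.** *Let $T\ge16$, $d=5T^2$, $G=1$ and $\alpha=1/4$. There is a compact convex set $\mathcal K\subseteq\mathcal B(0,2)\subset\mathbb R^d$ with the following properties.*

*(a) On every orthogonal image of $\mathcal K$, StretchONS with a suitable $d\times d$ dictionary has regret $O(T^{1/4})$.*

*(b) Consider any randomized learner that knows $\mathcal K$ and accesses its domain only through at most $2^T$ Mahalanobis projections, with points and matrices of its choice. On some orthogonal image of $\mathcal K$ and some loss sequence, its expected regret is at least $\sqrt T/11$.*

## 5 Applications to Various Domains

Take $G=1$ and $\alpha=1/2$. The domains below have diameter at most $2$. Appendix D gives the proof, with explicit dictionaries.

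**Corollary 1.** *The following rates are minimax optimal, and StretchONS attains them.*

*(a) On the unit $\ell_p$ ball with $1\le p\le2$,*
$$\mathcal R_T=\Theta\Big(m\log\big(1+T/m^{1+2/p}\big)\Big),\qquad m=\min\{d,\lfloor T^{p/(p+2)}\rfloor\}.$$
*For $d\ge2$, the probability simplex has the same rate as $p=1$.*

*(b) On the normalized $q$-set polytope $q^{-1/2}\{x\in[0,1]^d:\sum_ix_i=q\}$, with $1\le q\le\sqrt T$ and $d\ge2\lceil(qT)^{1/3}\rceil$, we have $\mathcal R_T=\Theta((qT)^{1/3})$.*

**Intermediate rates.** In high dimension, every exponent between $1/3$ and $1/2$ occurs for some $\ell_p$ ball. All these balls have the same dimension and diameter.

**Stochastic optimization.** For i.i.d. losses, Jensen's inequality bounds the expected excess risk of the average decision by the expected regret divided by $T$. On the simplex, StretchONS thus reaches excess risk $\varepsilon$ with $O(\varepsilon^{-3/2})$ gradients in every dimension. The ONS bound gives $\tilde O(\min\{\varepsilon^{-2},d/\varepsilon\})$.

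## 6 Conclusion

Replacing a domain by a ball can cost a polynomial factor in regret. On permutation-invariant domains, one additional line in the Newton update recovers the optimal regret up to a constant.

Several questions remain. Can the logarithm in Theorem 3(b) be removed at the same runtime? Is there a comparable algorithm for matrix domains, whose symmetries act on singular vectors? What is the sharp dependence on shape when $\alpha GD\gg1$?

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2

We include the argument of Bai et al. [2026] for completeness. The vector $g'$ is either $g$ or the component of $g$ orthogonal to $z-x$. Hence $\|g'\|\le\|g\|$ and $g'^\top(z-x)\ge0$, which gives $\|h\|\le\|g\|$.

Since $(z-x)^\top(x-u)\ge0$, we have $g^\top(x-u)\le g'^\top(x-u)\le GD$. Finally, $h^\top(z-u)$ is a convex combination of $g'^\top(x-u)$ and $GD$. ∎

### A.2 Proof of Proposition 1

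Here $\gamma=1/4$. Any $g$ with $\|g\|\le1/2$ is the gradient at $x_t$ of
$$f_t(x)=-2\log\big(1-\tfrac12g^\top(x-x_t)\big),$$
which satisfies Assumptions 2 and 3. If $g^\top(x_t-u)\ge0$, this round contributes regret at least $\frac12g^\top(x_t-u)$. Unused rounds receive the zero loss.

**Case $\epsilon>\sqrt T$.** Use $g=-e_1/4$ for $\lceil\sqrt T/2\rceil$ rounds. Each step has length at most $1/\epsilon$. So the iterates stay in $\mathcal X$, and every decision in these rounds has first coordinate at most $1/2$. The regret against $e_1$ is at least $\sqrt T/32$.

**Case $\epsilon\le\sqrt T$.** Use $\lfloor T/2\rfloor$ pairs of rounds, cycling through the coordinates. A pair on coordinate $i$ starts at $x=0$ with a diagonal matrix $A$. Put $a=A_{ii}+1/16\ge1$.

The gradient $-e_i/4$ moves the iterate to $e_i/a\in\mathcal X$. By the intermediate value theorem, some $\eta\in[1/4,1/2]$ satisfies $4\eta/(a+\eta^2)=1/a$. The gradient $\eta e_i$ then returns the iterate to $0$.

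The pair has regret at least $1/(8a)$ against $u=0$. Since $a\le2\epsilon+T/d$ throughout, the total is at least $\lfloor T/2\rfloor/(16\sqrt T+8T/d)=\Omega(\min\{d,\sqrt T\})$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

At all times, $A$ equals $\operatorname{diag}(s_i^{-2})$ plus the sum of the matrices $a_ta_t^\top$ added so far. In particular, $A\succ0$.

**Overshoot.** Let $w=A^{-1}a_t$ be the step in Line 3, and let $\ell_t=a_t^\top w$. Then
$$\ell_t=w^\top Aw\ge\sum_iw_i^2/s_i^2+\ell_t^2 .$$
Hence $\ell_t\le1$ and $w_i^2/s_i^2\le\ell_t-\ell_t^2\le1/4$. By induction, $|y_i|\le2s_i$ at the end of every round, and $2s_i<|y_i|\le\frac52s_i$ just before a stretch of $i$.

**Newton steps.** Let $P=\|y-v\|_A^2$. With $y$ taken at the start of round $t$, let
$$\lambda_t=a_t^\top(y-v)=\gamma h_t^\top(z_t-u).$$
The map $b\mapsto b-\gamma b^2/2$ increases on $(-\infty,GD]$. Lemmas 1 and 2 therefore give $|\lambda_t|\le1/2$ and
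$$2\gamma\big(f_t(x_t)-f_t(u)\big)\le2\lambda_t-\lambda_t^2 .$$
Expanding the square shows that Line 3 changes $P$ by exactly $\ell_t-2\lambda_t+\lambda_t^2$. It increases $\log\det A$ by $-\log(1-\ell_t)\ge\ell_t$.

**Stretches.** A stretch of $i$ decreases $P$ by $\frac{3}{4s_i^2}(y_i-v_i)^2$. It multiplies $\det A$ by $1-\frac3{4s_i^2}(A^{-1})_{ii}$. This factor is at least $1/4$, because $A^{-1}\preceq\operatorname{diag}(s_i^2)$.

Suppose there are $N$ stretches in total. The final matrix is at most $I+\gamma^2B^\top\Sigma_TB$, so
$$\sum_t\ell_t\le\log\det(I+\gamma^2B^\top\Sigma_TB)+N\log4 .$$

**Telescoping.** Initially $P=\|v\|^2$, and at the end $P\ge\sum_i(y_i-v_i)^2/s_i^2$. Summing all changes of $P$ yields
$$2\gamma\,\mathrm{Reg}_T(u)\le\log\det(I+\gamma^2B^\top\Sigma_TB)+\sum_iC_i,$$
where $C_i$ is defined as follows. Suppose coordinate $i$ is stretched $q$ times. Let $Y_0,\dots,Y_{q-1}$ be its values at these stretches, and let $Y_q$ be its final value. Put $p_j=\frac34\,4^{-j}$ for $j<q$ and $p_q=4^{-q}$. Then
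$$C_i=v_i^2-\sum_{j=0}^qp_j(Y_j-v_i)^2+q\log4 .$$

The weights $p_j$ sum to one, so the term $v_i^2$ cancels. For $j<q$ we have $p_jY_j^2>3>2\log4$. Writing $\bar Y=\sum_jp_jY_j$, we obtain
$$C_i\le2v_i\bar Y-\tfrac12\sum_jp_jY_j^2\le2v_i\bar Y-\tfrac12\bar Y^2\le2v_i^2 .$$
The overshoot bound also gives
$$|\bar Y|\le\tfrac{15}8\sum_{j<q}2^{-j}+2\cdot2^{-q}\le4,$$
so $C_i\le8|v_i|$. Thus $C_i\le\phi(v_i)$, which proves (1).

**Runtime.** Take $u=c$ and $v=0$. Then $P$ starts at zero, grows by at most $9/4$ per Newton step, and drops by at least $3$ per stretch. Since $P\ge0$, we get $N\le T$. Every change of $A$ has rank one, so the Sherman–Morrison formula updates $A^{-1}$ in $O(n^2)$ time. The remaining work is $O(\mathrm{EP}+nd+n^2)$ per round. ∎

### B.2 Proof of Lemma 3

The first claim is Hadamard's inequality. For the second, let $E_i=b_i^\top\Sigma_Tb_i/\|b_i\|^2$. Orthogonality gives $\sum_iE_i\le\operatorname{tr}\Sigma_T\le G^2T$. Moreover,
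$$1+\gamma^2\|b_i\|^2E_i\le\frac{\|b_i\|^2}{\sigma^2}\exp(\gamma^2\sigma^2E_i).$$
Take logarithms and sum. ∎

## Appendix C. Proofs for Section 4

Write $\beta=\alpha G$ and $H=H_{\mathcal X}$. A longest segment of $\mathcal X$ is a box, and every box in $\mathcal X$ has $\sum_jr_j^2\le D^2/4$. Therefore
$$\log\Big(1+\frac{D^2}{4\sigma^2}\Big)\le H(\sigma)\le\frac{D^2}{4\sigma^2}.\tag{3}$$
For $a\ge1$ we have $H(\sigma)\le H(\sigma/a)\le a^2H(\sigma)$, so $H$ is continuous and nonincreasing.

From now on, $\sigma$ denotes the unique solution of $\beta^2T\sigma^2=H(\sigma)$, and $k$ denotes the common value. Monotonicity, (3) and $\beta D\le1$ give
$$k\le\Psi_T(\mathcal X)\le2k,\qquad k\le\sqrt T/2,\qquad\gamma^2G^2T\sigma^2=k/4 .$$
We repeatedly use $x\le2\log(1+x)$ for $x\in[0,2]$.

### C.1 Proof of Lemma 4

Let the box have center $c$ and directions $\nu_j$. Assign $n=\lfloor T/m\rfloor$ rounds to each side, and use zero losses afterwards. In a round assigned to side $j$, set
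$$f_t(x)=-\alpha^{-1}\log\big(1+\tfrac\beta2\zeta_t\,\nu_j^\top(x-c)\big),\qquad\zeta_t\in\{\pm1\}.$$
The argument of the logarithm is affine and at least $1/2$ on $\mathcal X$. So Assumptions 2 and 3 hold.

We follow Shtarkov [1987]. Half of that argument is a probability assigned by $x$ to the sign $\zeta_t$. For a fixed random seed, the learner thus defines a distribution $Q$ on sign sequences. A point $\theta$ of the box defines a product distribution $P_\theta$, and the regret against it is $\alpha^{-1}\log(P_\theta(\zeta)/Q(\zeta))$.

Let $S=\sum_\zeta\max_\theta P_\theta(\zeta)$, and draw $\zeta$ with probability $\max_\theta P_\theta(\zeta)/S$. Relative entropy is nonnegative, so the expected regret is at least $\alpha^{-1}\log S$.

The sum factorizes as $S=\prod_jS_j$, where
$$S_j=\sum_{l=0}^n\max_{p\in I_j}\pi_l(p),\qquad\pi_l(p)=\binom nlp^l(1-p)^{n-l}.$$
Here $I_j\subseteq[3/8,5/8]$ is an interval of length $\beta r_j/2$. Each $\pi_l$ is unimodal, so its maximum over $I_j$ is its value at the left endpoint plus $\int_{I_j}[\pi_l']_+$. Also $\sum_l\pi_l'=0$. With $V=p(1-p)$ and $Z$ a centered $\mathrm{Bin}(n,p)$ variable, it follows that
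$$S_j=1+\int_{I_j}\frac{\mathbb E|Z|}{2V}\,dp .$$

Since $V>1/6$, we have $\mathbb EZ^4=3n^2V^2+nV(1-6V)\le3n^2V^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{nV/3}.\tag{4}$$
As $V\le1/4$, the integrand is at least $\sqrt{n/3}$. Hence $S_j\ge1+\beta r_j\sqrt n/4$. ∎

### C.2 Proof of Theorem 2

Call $\sum_j\log(1+r_j^2/\sigma^2)$ the *value* of a box. Start from a box of value $k$, and simplify it in three steps.

1. While two sides $r,r'$ are shorter than $\sigma$, replace them by the single side $\sqrt{r^2+r'^2}$ along their diagonal. Merged sides are shorter than $\sqrt2\sigma$, and sums of squares are preserved. The final value is therefore at least $k/2$.
2. If several sides remain and one is shorter than $\sigma$, delete it. The value is at least $k/4$.
3. If more than $\lceil k\rceil$ sides remain, keep only $\lceil k\rceil$. Each contributes at least $\log2$.

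We obtain a box in $\mathcal X$ with $m\le\lceil k\rceil\le T$ sides and value at least $k/4$.

If $k\ge1$, then $\lfloor T/m\rfloor\ge T/(4k)=(2\beta\sigma)^{-2}$. Lemma 4 gives
$$\alpha\mathcal R_T\ge\sum_j\log\Big(1+\frac{r_j}{8\sigma}\Big)\ge\frac1{16}\sum_j\log\Big(1+\frac{r_j^2}{\sigma^2}\Big)\ge\frac k{64}.$$

If $k<1$, then $m=1$ and $r_1\ge\sigma\sqrt k/2$. Lemma 4 gives $\alpha\mathcal R_T\ge\log(1+k/8)\ge k/16$.

The theorem follows from $k\ge\Psi_T(\mathcal X)/2$. ∎

### C.3 Proof of Theorem 3(a)

Averaging a point of $\mathcal X$ over all permutations gives a center $c=c_0\mathbf 1\in\mathcal X$. We bound the right-hand side of (1) by $41k$.

If $k<1$, take $B=\sigma I$. By (3), $D^2/(4\sigma^2)\le e^k-1\le2k$. The right-hand side of (1) is then at most $k/4+2D^2/\sigma^2\le17k$.

For $k\ge1$, set
$$m=\min\{\lceil k\rceil,\lfloor d/2\rfloor\},\qquad\tau=\sigma e^{k/(2m)},\qquad B=\big[\,\tau I\ \ \ D\mathbf 1/\sqrt d\,\big].$$

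**The log-determinant.** We apply Lemma 3.

- If $m=\lceil k\rceil$, the first $d$ columns contribute at most $\gamma^2G^2T\tau^2\le ek/4$.
- Otherwise $m\ge d/3$, and they contribute at most $k/4+dk/m\le13k/4$.
- By (3), the last column contributes at most $\log(1+kD^2/(4\sigma^2))\le\log k+k\le2k$.

The total is at most $6k$.

**Two inscribed boxes.** Fix $u\in\mathcal X$ and relabel the coordinates so that $u_1\ge\dots\ge u_d$. Let $\mu=u_{\lceil d/2\rceil}$ and $w=u-\mu\mathbf 1$.

Pair each $i\le d/2$ with $i'=d+1-i$. Swapping the entries in any subset of pairs keeps $u$ in $\mathcal X$. So $\mathcal X$ contains a box with directions $(e_i-e_{i'})/\sqrt2$ and sides $r_i=(|w_i|+|w_{i'}|)/\sqrt2$. Since $r_i^2\ge(w_i^2+w_{i'}^2)/2$, and an unpaired coordinate of $w$ is zero, concavity gives
$$\sum_{i=1}^d\log(1+w_i^2/\sigma^2)\le2k.\tag{5}$$

Next let $L=\sum_{i\le m}(|w_i|+|w_{i'}|)$. Replace the first $m$ entries of $u$ by their average, and do the same for the last $m$. The result lies in $\mathcal X$. Swapping within these $m$ pairs gives a box whose $m$ sides all equal $L/(\sqrt2m)$. Hence
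$$m\log\Big(1+\frac{L^2}{2m^2\sigma^2}\Big)\le k,\qquad\text{so}\qquad L\le\sqrt2\,m\tau .$$

**The penalty.** We have $u=c+Bv$ for $v=\big(w/\tau,\ (\mu-c_0)\sqrt d/D\big)$. Its entries fall into three groups.

- The first and last $m$ entries of $w$ contribute at most $8L/\tau\le8\sqrt2m\le23k$.
- The other entries satisfy $|w_i|\le L/m\le\sqrt2\tau$. Thus $\phi(w_i/\tau)\le4\log(1+w_i^2/\sigma^2)$, and by (5) they contribute at most $8k$.
- At least $d/2$ entries of $u$ are at distance $|\mu-c_0|$ or more from $c_0$. So $d(\mu-c_0)^2\le2D^2$, and the last coefficient contributes at most $4\le4k$.

Altogether, $\alpha\,\mathrm{Reg}_T(u)\le(6+23+8+4)k\le41\Psi$. ∎

### C.4 Proof of Theorem 3(b)

For $u\in\mathcal X$, the box $\prod_i[-|u_i|,|u_i|]$ lies in $\mathcal X$. Therefore
$$\sum_i\log(1+u_i^2/\sigma^2)\le k.\tag{6}$$

Let $u^*\ge0$ maximize $F(u)=\sum_i\log_+(|u_i|/\sigma)$ over $\mathcal X$. Set $b_i=\max\{\sigma,u_i^*\}$, $B=\operatorname{diag}(b_i)$ and $J=\{i:u_i^*\ge\sigma\}$. By (6), $|J|\log2\le k$ and $2F(u^*)\le k$. Lemma 3 then bounds the log-determinant by $5k/4$.

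Fix $u\in\mathcal X$ and let $v_i=|u_i|/b_i$. For $0<\theta\le1/2$, the point $(1-\theta)u^*+\theta|u|$ lies in $\mathcal X$. Its $i$-th term in $F$ is at least

- $\log_+(\theta v_i)$ if $i\notin J$;
- $\log(b_i/\sigma)+\log(1-\theta)+\log_+(\theta v_i)$ if $i\in J$.

Maximality of $u^*$ implies
$$\sum_i\log_+(\theta v_i)\le-|J|\log(1-\theta)\le2\theta|J|\log2\le2\theta k .$$

Taking $\theta=e/a$ shows that, for every $a\ge2e$, at most $2ek/a$ entries satisfy $v_i\ge a$. So at most $k$ entries are at least $2e$, and the $j$-th largest of these is at most $2ek/j$. Their total penalty is at most $16ek(1+\log_+k)$.

Every other entry satisfies $v_i^2\le9\log(1+v_i^2)$ and $v_i\le|u_i|/\sigma$. By (6), their total penalty is at most $18k$.

Adding the three bounds gives $\alpha\,\mathrm{Reg}_T(u)\le63k(1+\log_+k)$. ∎

### C.5 Proof of Theorem 4

Let $m$ be the largest power of two with $m^2\le T$. Put $\delta=m^{-1/2}$ and $\rho_j=\delta(1-j/m)$. Define
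$$\mathcal K=\operatorname{conv}\bigcup_{j=1}^m\ \bigcup_{\pm}\ \mathcal B\big(\delta(e_1+\dots+e_{j-1}\pm e_j),\ \rho_j\big).$$
The centers follow a path that forks $m$ times, with one dead end at each fork. The shrinking radii will hide which branch continues. Note that $0\in\mathcal K\subseteq\mathcal B(0,2)$.

**Part (a).** It suffices to treat $\mathcal K$, since the dictionary can be transformed along with the domain. Every $u\in\mathcal K$ equals $\delta\theta+z$, where $\|z\|\le\delta$ and $\theta\in[-1,1]^m$ has total variation $\sum_j|\theta_{j+1}-\theta_j|\le3$.

Expand $\delta\theta$ in the orthonormal Haar basis of $\mathbb R^m$. The constant vector has coefficient at most $1$ in absolute value. Level $l\ge0$ consists of $2^l$ zero-sum vectors on disjoint blocks of length $m2^{-l}$. Each coefficient at this level is at most $2^{-l/2}$ times the oscillation of $\theta$ on its block. So the level has $\ell_1$ norm at most $3\cdot2^{-l/2}$.

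Let $J=\lfloor\frac12\log_2m\rfloor$, so that $2^J=\Theta(T^{1/4})$. Complete the Haar basis to an orthonormal basis of $\mathbb R^d$. Take $c=0$, and form $B$ by scaling

- the constant vector by $1$;
- level $l$ by $2^{-3\min\{l,J\}/2}$;
- the added vectors by $2^{-3J/2}$.

Lemma 3, applied at scale $2^{-3J/2}$, bounds the log-determinant by
$$O\Big(T2^{-3J}+J+\sum_{l<J}2^l(J-l)\Big)=O(2^J).$$
The penalty of $\delta\theta$ is $O\big(1+\sum_{l<J}2^l+2^{3J/2}\sum_{l\ge J}2^{-l/2}\big)=O(2^J)$. The penalty of $z$ is at most $2\delta^22^{3J}=O(2^J)$. Since $\phi(a+b)\le4\phi(a)+4\phi(b)$, Theorem 1 proves (a).

**Part (b): the instance.** We hide the path in a random frame, a standard device in oracle lower bounds [Woodworth and Srebro, 2016]. Draw a uniformly random orthonormal frame $\nu_1,\dots,\nu_m$ and independent uniform signs $\zeta_t$. Split the first $m^2$ rounds into $m$ stages of length $m$. In stage $j$, use
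$$f_t(x)=-4\log\big(1+\zeta_t\nu_j^\top x/8\big).$$
Later losses are zero. On $\mathcal B(0,2)$ these losses are $1$-Lipschitz, $\frac14$-exp-concave, and at most $3/2$ in absolute value.

Let $\xi_j\in\{\pm1\}$ be the sign of the sum of the $\zeta_t$ in stage $j$, with $\xi_j=1$ on ties. Let $p_j=\delta\sum_{l\le j}\xi_l\nu_l$, and define
$$\mathcal X_j=\operatorname{conv}\bigcup_{i\le j}\ \bigcup_\pm\ \mathcal B(p_{i-1}\pm\delta\nu_i,\rho_i).$$
The domain is $\mathcal X=\mathcal X_m$, an orthogonal image of $\mathcal K$. The set $\mathcal X_j$ depends only on $\nu_1,\dots,\nu_j$ and the signs *before* stage $j$.

By (4), the sign sum in a stage has expected absolute value at least $\sqrt{m/3}$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the comparator $p_m$ has expected loss at most
$$-\frac1{2\sqrt3}+\frac1{16}<-\frac15$$
in each stage.

**A simulated game.** Suppose that projection calls made while choosing a decision in stage $j$ are answered using $\mathcal X_j$. We may force the learner to play in $\mathcal B(0,2)$ and to respect its call budget, since this changes nothing in the real game.

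In the simulation, $x_t$ is independent of $\zeta_t$. By Jensen's inequality, the learner's expected loss is nonnegative. Its expected regret against $p_m$ is thus at least $m/5$.

**Comparing the games.** Consider a simulated call $x=\Pi^M_{\mathcal X_j}[z]$, and let $w=M(z-x)$. Then $x$ maximizes $w^\top u$ over $u\in\mathcal X_j$. Call the query *good* if $|w^\top\nu_l|\le\|w\|/m$ for all $l>j$.

For a good query, every point $u$ in a ball with index $i>j$ satisfies
$$w^\top u\le w^\top p_j+\frac{\delta(i-j)}m\|w\|+\rho_i\|w\|=w^\top p_j+\rho_j\|w\|\le w^\top x .$$
The last step holds because $\mathcal B(p_j,\rho_j)\subseteq\mathcal X_j$. Hence $x$ satisfies the optimality condition for $\Pi^M_{\mathcal X}[z]$. If all simulated queries are good, the two games coincide.

Condition on the signs, the learner's seed and $\nu_1,\dots,\nu_j$. This fixes every $w$ of stage $j$ in the simulation. Each $\nu_l$ with $l>j$ is then uniform on the unit sphere of a $(d-j)$-dimensional subspace. A uniform unit vector $\nu\in\mathbb R^N$ satisfies $\Pr(|w^\top\nu|>\varepsilon\|w\|)\le2e^{-N\varepsilon^2/2}$ [Ball, 1997]. By a union bound, some query fails to be good with probability at most
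$$2^T\cdot2m\,e^{-(d-m)/(2m^2)}\le2^{T+1}\sqrt T\,e^{-2T}.$$

On that event, the learner's total losses in the two games differ by at most $3T$. Since $m>\sqrt T/2$ and $T\ge16$, the real expected regret is at least
$$\sqrt T/10-6T^{3/2}2^Te^{-2T}\ge\sqrt T/11 .$$
Some fixed frame and sign sequence attain at least this average. ∎

## Appendix D. Proof of Corollary 1

**Part (a).** Let $Q=T/m^{1+2/p}$. Then $Q\ge1$, and $Q\le8$ whenever $m<d$.

Take $B=m^{-1/p}I$, with $c=0$ for the ball and $c=\mathbf 1/d$ for the simplex. Since $\phi(v)\le8|v|^p$, the penalty in (1) is at most $16m$. By Lemma 3 and concavity, the log-determinant is at most $d\log(1+mQ/d)$. This equals $m\log(1+Q)$ if $m=d$, and is at most $8m$ otherwise. The upper bound follows.

The $\ell_p$ ball contains a box with $m$ sides equal to $m^{-1/p}$. For the simplex, take $m'=\max\{1,\lfloor m/2\rfloor\}$ disjoint pairs of coordinates, and let each pair share mass $1/m'$. This gives a box with $m'$ sides equal to $1/(\sqrt2m')$. In both cases Lemma 4 yields $\Omega(m\log(1+Q))$.

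**Part (b).** Let $m=\lceil(qT)^{1/3}\rceil$, so that $q\le m\le T$. Any two points of the domain are within $\ell_1$ distance $2\sqrt q$. With $B=(\sqrt q/m)I$ and any center, the right-hand side of (1) is at most $Tq/m^2+16m\le17m$.

For the lower bound, let each of $m$ disjoint pairs share mass $q/m\le1$ before normalization. This gives a box with $m$ sides equal to $\sqrt q/(\sqrt2m)$, and Lemma 4 yields $\Omega(m)$. ∎
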